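# Limits of the Curvature-Dimension Tradeoff for Convex Learning in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering estimates in the hyperbolic space of curvature $-\kappa$ and dimension $d$ suggest that generalization is governed by the product $\sqrt\kappa\,d$. We determine how far this principle extends when one learns a point of a ball of radius $R$ from $n$ geodesically convex, $L$-Lipschitz losses. Errors are expected values, in the worst case over problems and in units of $LR$. The principle is correct for uniform convergence and for the worst empirical risk minimizer, where the effective dimension is $d(1+\sqrt\kappa R)$. Our main result is that it fails for the exact minimizer nearest to the center of the ball, and hence whenever the minimizer is unique. The excess risk of this minimizer has order $\min\{1,n^{-1/2}+d/n\}$, up to a factor $\ln^3 n$ on the last term, **at every curvature**. We then construct an example showing that a single flat coordinate restores the tradeoff. In the product of hyperbolic space with a line, the minimizer can be unique and have excess risk of order $\min\{1,d(1+\sqrt\kappa R)/n\}$.

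## 1 Introduction

Negative curvature lets a model of small dimension keep many points far apart. This is why hyperbolic representations suit hierarchical data, and it also gives them room to overfit. Alvarado, Löbel and Petrache [1] quantify this through the covering number of a ball, whose logarithm grows like $\sqrt\kappa\,dR$. They deduce a uniform generalization bound for Lipschitz functions on the ball, and conclude that curvature and dimension have interchangeable effects on generalization.

A uniform bound controls every model in a class, whereas a learner returns only one. We ask whether the interchangeability holds for the model that is returned. To study this we replace the class of all Lipschitz functions by stochastic convex optimization over the same ball, the standard setting in which uniform convergence and learning come apart [20].

The Euclidean case is well understood. Uniform convergence to accuracy $\epsilon$ takes about $d/\epsilon^2$ samples. The worst empirical risk minimizer (ERM) needs $d/\epsilon+1/\epsilon^2$ samples up to a logarithm, by results of Feldman [12] and of Carmon, Livni and Yehudayoff [5]. Burla and Livni [3] showed that in dimension linear in the sample size, even a unique ERM can overfit. So the cost of dimension cannot be avoided by breaking ties well.

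In hyperbolic space, curvature is known to increase the oracle complexity of convex optimization [14, 9, 8, 23]. On the statistical side, minimax rates have been studied for hierarchical learning [19], and rates for empirical barycenters in nonpositive curvature follow from strong convexity [16]. We know of no earlier bound independent of curvature for the minimizer of general convex Lipschitz losses. Our contributions, all for such losses and in expectation, are the following.

- **Curvature cannot replace dimension for the central ERM.** The exact ERM nearest to the center has excess risk $O(LR(n^{-1/2}+d\ln^3n/n))$ for all $\kappa$ (Theorem 3.4). At every curvature, no way of choosing an ERM improves this by more than the logarithmic factor, when $n\ge d$ (Theorem 4.4).
- **Covering arguments cannot give this result.** Uniform convergence and the worst ERM are governed by $d(1+\sqrt\kappa R)$ (Theorem 4.2). This part adapts the arguments of [12] and [5].
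- **One flat coordinate restores the tradeoff.** After adding one real parameter, a unique ERM can pay the full price $d(1+\sqrt\kappa R)/n$ (Theorem 4.3).

The main new ingredient is geometric (Theorem 3.1). Sufficiently many well-spread points of hyperbolic space can be weighted so that Jensen's inequality holds at one fixed point, whichever of them is deleted. In Euclidean space, affine functions make this impossible. The statement limits how many directions leave-out minimizers can escape in. It plays the role that Helly's theorem plays for sampled constraints with a fixed objective [4].

## 2 Preliminaries

**Learning model.** Throughout, $d,n\ge2$ and $\kappa,R,L>0$. Let $M^d_\kappa$ be the hyperbolic space of dimension $d$ and curvature $-\kappa$, and let $\mathcal W$ be a closed ball in it, with center $c$ and radius $R$. The *domain* is either $\mathcal W$ or
$$\mathcal W^+=\mathcal W\times[0,R]\subset M^d_\kappa\times\mathbb R,$$
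with the product Riemannian metric. Distances are denoted by $\rho$, and convexity is always geodesic.

A *problem* consists of a distribution $\mathcal D$ and losses $f_z$ that are convex and $L$-Lipschitz on the ambient space, with $z\mapsto f_z(x)$ integrable for each $x$. For an i.i.d. sample $Z_1,\dots,Z_n$ from $\mathcal D$, put
$$F(x)=\mathbb E f_Z(x),\qquad \widehat F(x)=\frac1n\sum_{i=1}^nf_{Z_i}(x).$$
An ERM is a minimizer of $\widehat F$ on the domain. The *excess risk* of $x$ is $F(x)$ minus the minimum of $F$ on the domain. The ERMs form a compact convex set, so on $\mathcal W$ exactly one of them is nearest to $c$. We call it the *central ERM*.

**Worst-case errors.** For each quantity below, we take the expectation, divide by $LR$, and take the supremum over problems.

- $\mathcal E^{\min}$ and $\mathcal E^{\max}$ come from the smallest and the largest excess risk of an ERM.
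- $\mathcal E^{\circ}$ comes from the excess risk of the central ERM.
- $\mathcal U$ comes from $\sup_{x\in\mathcal W}[(F-\widehat F)(x)-(F-\widehat F)(c)]$.

A lower bound on $\mathcal E^{\min}$ applies to every rule for choosing an ERM. The symbols $\lesssim,\gtrsim,\simeq$ hide universal constants only. These errors are unchanged by rescaling the metric and the losses. **In all proofs and auxiliary statements we therefore take $\kappa=L=1$**, so that $R$ stands for $\sqrt\kappa R$.

**Hyperbolic space.** We use the hyperboloid model $\mathbb H^d\subset\mathbb R^{d+1}$, in which the Lorentz form satisfies $\langle x,y\rangle=-\cosh\rho(x,y)$; see [2]. The convex hull of finitely many points is the intersection of $\mathbb H^d$ with the cone they generate. In both ambient spaces, the distance to a closed convex set is convex, convex functions have subgradients, and $\log_o=\exp_o^{-1}$ is 1-Lipschitz.

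Given a base point $o$, write $|x|=\rho(o,x)$, and let $\xi(x)\in S^{d-1}$ be the direction of $x$, with $\xi(o)$ arbitrary. For $s\geq 0$, the half-space
$$H(\xi,s)=\{x:\ \tanh|x|\ \xi(x)\cdot\xi\le\tanh s\}\tag{2.1}$$
is convex. Its distance from $\exp_o(r\xi)$ is $r-s$ when $r\ge s$. We also have
$$\rho(\exp_o(s\xi),\exp_o(s\xi'))\le\sinh s\,\|\xi-\xi'\|.\tag{2.2}$$
Let $x^{(r)}$ be the point of $[o,x]$ at distance $\max\{|x|-r,0\}$ from $o$. Since the metric is $ds^2+\sinh^2s\,d\xi^2$, the map $x\mapsto x^{(r)}$ is 1-Lipschitz.

The exponential map is $e^s$-Lipschitz on the Euclidean ball of radius $s$. Hence a hyperbolic ball of radius $s$ can be divided into at most
$$(1+4se^s/\epsilon)^d\tag{2.3}$$
sets of diameter at most $\epsilon$.

**Removing the linear part.** The following reduction is that of [5], written on a manifold.

**Lemma 2.1.** *Let $o$ minimize $F$ on the domain. There are 2-Lipschitz functions $B_z$, vanishing at $o$ and nondecreasing along rays from $o$, and a random variable $V$ with $\mathbb EV\le9R/\sqrt n$, such that every ERM $x$ satisfies*
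$$F(x)-F(o)\le\mathbb E_ZB_Z(x)-\frac3n\sum_{i=1}^nB_{Z_i}(x)+V.$$

*Proof.* The directional derivative $F'(o;\cdot)=\mathbb Ef_Z'(o;\cdot)$ is sublinear, and nonnegative on the tangent cone of the domain. By Hahn–Banach it dominates a linear functional $\bar g$ that is nonnegative on this cone. A linear functional dominated by an average of uniformly Lipschitz sublinear functionals is an average of measurably chosen linear functionals dominated by them [22, Thm. 1]. Thus $\bar g=\mathbb Eg_Z$ for subgradients $g_z$ of $f_z$ at $o$. Set
$$B_z(x)=f_z(x)-f_z(o)-\langle g_z,\log_ox\rangle .$$
This function is 2-Lipschitz, nonnegative, zero at $o$, and convex along rays from $o$. It is therefore nondecreasing along them.

Let $\widehat g$ and $\widehat B$ denote sample means, and let $v=\log_ox$. We have $\langle\bar g,v\rangle\ge0$, and $\langle\widehat g,v\rangle+\widehat B(x)\le0$ because $x$ is an ERM. Therefore
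$$F(x)-F(o)=\mathbb E_ZB_Z(x)+\langle\bar g,v\rangle\le\mathbb E_ZB_Z(x)-3\widehat B(x)+3\langle\bar g-\widehat g,v\rangle .$$
Since $\|v\|\le3R$, we can take $V=9R\|\bar g-\widehat g\|$. □

**Generalization via entropy.** Let $\nu$ be the uniform measure on the $n$-element subsets $S$ of $[2n]=\{1,\dots,2n\}$. A *label* is a function $\Lambda(S)$, and $\operatorname{Ent}(\Lambda)$ is its Shannon entropy under $\nu$, with natural logarithms. For real numbers $\psi_i(S)$, define
$$\Gamma(\psi)=\mathbb E_{S\sim\nu}\Big[\sum_{i\notin S}\psi_i(S)-3\sum_{i\in S}\psi_i(S)\Big].$$
The next estimate is a version of the conditional information bounds of [21].

**Lemma 2.2.** *Suppose that $0\le\psi_i(S)\le M$, and that $|\psi_i(S)-\psi_i(S')|\le\eta$ whenever $\Lambda(S)=\Lambda(S')$. Then $\Gamma(\psi)\le4M\operatorname{Ent}(\Lambda)+4n\eta$.*

*Proof.* First let $\psi$ be independent of $S$. Put $T=\sum_i\psi_i/M$ and $X=T/4-\sum_{i\in S}\psi_i/M$, so that the bracket defining $\Gamma$ equals $4MX$. Exponential moments for sampling without replacement are at most those for sampling with replacement [15, Thm. 4]. As $e^{-u}\le1-u/2$ on $[0,1]$,
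$$\mathbb Ee^X\le e^{T/4}\Big(1-\frac T{4n}\Big)^n\le1 .$$
By Jensen's inequality, $\mathbb E[X\mid A]\le\ln(1/\nu(A))$ for every nonempty event $A$.

In general, replace $\psi$ on each level set of $\Lambda$ by its value at one element of that set. This changes $\Gamma$ by at most $4n\eta$. Now apply the preceding bound on each level set and average. □

**Expansion of small sets.** We use the following consequence of hypercontractivity [17, §9.5]. Let $X$ be uniform on a discrete cube, and obtain $X'$ by flipping each coordinate independently with probability $p\le1/2$. Then
$$\mathbb P(X,X'\in A)\le\mathbb P(X\in A)^{1/(1-p)}.$$

**Lemma 2.3.** *Let $1\le b\le n/2$ be an integer, and let $(S,S')$ be uniform among pairs of $n$-subsets of $[2n]$ with $|S\cap S'|=n-b$. Every family $A$ of $n$-subsets satisfies*
$$\mathbb P(S,S'\in A)\le(2n+1)^4\,\nu(A)^{1+b/n}.$$

*Proof.* Take $p=b/n$ on $\{0,1\}^{2n}$. With probability at least $(2n+1)^{-4}$, the four values of $(X_i,X_i')$ occur exactly their expected numbers of times, namely $n-b,b,b,n-b$ [7, Thm. 11.1.4]. Conditioned on this, $(X,X')$ has the law of $(S,S')$. Finally, $\mathbb P(X\in A)\le\nu(A)$ and $1/(1-p)\ge1+p$. □

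**Reweighting vectors.** Our last tool is a form of the rescaling results of Forster [13] and Cohen et al. [6]. We include a proof.

**Lemma 2.4.** *Let $x_1,\dots,x_m\in\mathbb R^{d+1}$ and $m\tau\ge d+1$. There are $\lambda_a\ge0$, not all zero, such that every linear functional $\ell$ satisfies*
$$\max_a\lambda_a|\ell(x_a)|\le\tau\sum_a\lambda_a|\ell(x_a)|.\tag{2.4}$$

*Proof.* Put $G=I+\sum_au_ax_ax_a^{\top}$, and minimize $\ln\det G-\tau\sum_a\ln u_a$ over $u\in(0,N]^m$. At a minimizer, $u_ax_a^\top G^{-1}x_a\le\tau$, with equality if $u_a<N$. These quantities sum to $\operatorname{tr}(I-G^{-1})<m\tau$, so some $u_a$ equals $N$. By Cauchy–Schwarz,
$$u_a\ell(x_a)^2\le\tau\Big(\|\ell\|^2+\sum_bu_b\ell(x_b)^2\Big).$$
Let $(\lambda_a^2)$ be a subsequential limit of $u/N$ as $N\to\infty$. Then $v_a=\lambda_a\ell(x_a)$ satisfies $\|v\|_\infty^2\le\tau\|v\|_2^2\le\tau\|v\|_\infty\|v\|_1$. □

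## 3 Barycenters and generalization bounds in negative curvature

Émery and Mokobodzki [11] call a point a barycenter of a measure if it satisfies Jensen's inequality for all convex functions. On a curved manifold there may be many such points. We show that in hyperbolic space there are enough of them for one barycenter to survive the deletion of any atom.

Call a finite list of points *$s$-spread* if each is at distance at least $s$ from the convex hull of the others.

**Theorem 3.1.** *Let $\max\{16,\ln(2R+1)\}\le t\le2R$. Suppose that $x_1,\dots,x_m\in\mathcal W$ are $(t+2)$-spread and that $m\ge32(d+1)R/t$. Then there are a point $y\in\mathcal W$ and weights $\pi_a\ge0$, at least two of them positive, such that*
$$\sum_{a\ne j}\pi_a\big(f(x_a)-f(y)\big)\ge0\tag{3.1}$$
*for every $j$ and every convex $f:\mathbb H^d\to\mathbb R$.*

*Proof.* **Choice of the point and the weights.** Put $\tau=t/(32R)\le1/16$. Take $\lambda$ from Lemma 2.4, scaled so that $y=\sum_a\lambda_ax_a$ lies on the hyperboloid. Since $\tau<1$, at least two $\lambda_a$ are positive.

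Fix $j$. If a linear functional $\ell$ is nonnegative on all $x_a$ with $a\ne j$, then (2.4) gives
$$\ell(y)\ge(1-2\tau)\sum_a\lambda_a|\ell(x_a)|\ge0.$$
By Farkas' lemma, $y\in\operatorname{conv}\{x_a:a\ne j\}$. In particular $y\in\mathcal W$, and $\rho_a:=\rho(y,x_a)\in[t,2R]$ for all $a$.

Write $x_a=\cosh\rho_a\,y+\sinh\rho_a\,u_a$, with $u_a$ a unit tangent vector at $y$. Set
$$w_a=\lambda_a\sinh\rho_a,\qquad\pi_a=w_a/\rho_a .$$
Then $\sum_aw_au_a=0$.

For $a\ne b$, let $e$ be the point of $[y,x_b]$ nearest to $x_a$. This segment lies in the hull of the points other than $x_a$, so $\rho(x_a,e)\ge t+2$. For $v\in\{y,x_b\}$, the hyperbolic law of cosines gives $\cosh\rho(x_a,v)\ge\cosh\rho(x_a,e)\cosh\rho(e,v)$. Since $\ln4<2$, it follows that $\rho(x_a,v)\ge t+\rho(e,v)$. Adding these two inequalities, and then exchanging $a$ and $b$, we get
$$\rho(x_a,x_b)\ge|\rho_a-\rho_b|+2t.\tag{3.2}$$

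**The gain from curvature.** Let $g$ be a subgradient of $f$ at $y$, and put
$$s_a=\langle g,u_a\rangle,\qquad E_a=f(x_a)-f(y)-\rho_as_a\ge0 .$$
We claim that
$$E_a+E_b\ge\frac t4\big(|s_a|+|s_b|\big)\qquad\text{if }a\ne b\text{ and }s_a,s_b<0.\tag{3.3}$$

Let $\delta=\rho(x_a,x_b)$. Let $p,q\in[x_a,x_b]$ be at distance $t/2$ from $x_a$ and from $x_b$, respectively. Then $p=c_ax_a+c_bx_b$, where
$$c_a=\frac{\sinh(\delta-t/2)}{\sinh\delta},\qquad c_b=\frac{\sinh(t/2)}{\sinh\delta}.$$
Put $\sigma=\rho(y,p)\le2R$, $P=c_a\cosh\rho_a$ and $Q=c_b\cosh\rho_b$, so that $\cosh\sigma=P+Q$. We have $\sinh u/\sinh v\le e^{u-v}$ for $0<u\le v$. Together with (3.2), this gives
$$Q/P\le e^{t-\delta+|\rho_a-\rho_b|}\le e^{-t},\qquad e^\sigma\le4P\le4e^{\rho_a-t/2}.$$
Now $\log_yp=\alpha u_a+\beta u_b$, with
$$\alpha=\frac{\sigma}{\sinh\sigma}c_a\sinh\rho_a,\qquad\beta=\frac{\sigma}{\sinh\sigma}c_b\sinh\rho_b .$$
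Using $\sigma\coth\sigma\le\sigma+1$, we obtain
$$\alpha\le\sigma+1\le\rho_a-t/2+3,\qquad\beta\le(\sigma+1)Q/P\le(2R+1)e^{-t}\le1 .$$

The same computation applies to $q$. Since $t\ge16$, we can write $\log_yp+\log_yq=\alpha'u_a+\beta'u_b$ with $\alpha'\le\rho_a-t/4$ and $\beta'\le\rho_b-t/4$. By convexity,
$$f(x_a)+f(x_b)\ge f(p)+f(q)\ge2f(y)+\alpha's_a+\beta's_b,$$
which proves (3.3).

**Deleting a point.** Let $\Sigma=\sum_aw_a|s_a|$. Applying (2.4) to $\ell=\langle g,\cdot\rangle$ gives $w_a|s_a|\le\tau\Sigma$ for all $a$. Since $\sum_aw_as_a=0$, the indices with $s_a<0$ contribute $\Sigma/2$ to $\Sigma$. By (3.3), all but at most one of them satisfy $E_a\ge t|s_a|/4$. Discard that exception and the index $j$. Using $\pi_a\ge w_a/(2R)$, we find
$$\sum_{a\ne j}\pi_a\big(f(x_a)-f(y)\big)=\sum_{a\ne j}\pi_aE_a-w_js_j\ge\frac t{8R}\Big(\frac12-2\tau\Big)\Sigma-\tau\Sigma .$$
The right side equals $\tau(1-8\tau)\Sigma\ge0$. □

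For the next two statements, fix convex functions $f_1,\dots,f_{2n}$ on $\mathbb H^d$. For $S\subset[2n]$, let $x_S$ be the minimizer of $F_S=\sum_{i\in S}f_i$ on $\mathcal W$ that is nearest to $c$.

**Corollary 3.2.** *Let $t$ be as in Theorem 3.1. Let $I_1,\dots,I_m$ be disjoint subsets of $U\subset[2n]$, and put $S_a=U\setminus I_a$. If the points $x_{S_a}$ are $(t+2)$-spread, then $m<32(d+1)R/t$.*

*Proof.* Suppose not, and take $y$ and $\pi$ from Theorem 3.1. Summing (3.1) over $j$ shows that it also holds with no index deleted. Each $i\in U$ is missing from at most one $S_a$. Applying these inequalities to each $f_i$ and adding gives
$$\sum_a\pi_a\big(F_{S_a}(x_{S_a})-F_{S_a}(y)\big)\ge0 .$$
Every term is nonpositive, so $y$ minimizes $F_{S_a}$ whenever $\pi_a>0$. For these $a$ we have $\rho(c,x_{S_a})\le\rho(c,y)$, with equality only if $x_{S_a}=y$. The inequality with no index deleted, applied to $\rho(c,\cdot)$, forces equality. Thus two of the points coincide, a contradiction. □

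We now turn this into an entropy bound. After moving $x_S$ a distance $r$ toward a base point, its position can be described with about $dR/r$ bits. The ratio $R/r$ is invariant under rescaling, which is why curvature will disappear.

**Proposition 3.3.** *Let $n\ge\max\{d,10\}$, fix a base point $o\in\mathcal W$, and let $\max\{80\ln n,R/n\}\le r\le2R$. There is a label $\Lambda$ with*
$$\operatorname{Ent}(\Lambda)\lesssim\frac{dR}r\ln^2n$$
*such that $\Lambda(S)=\Lambda(S')$ implies $\rho\big(x_S^{(r)},x_{S'}^{(r)}\big)\le2R/n$.*

*Proof.* Put $t=r/5\ge16\ln n$ and $K=32(d+1)R/t$. Since $2R+1\le11nt\le e^t$, Corollary 3.2 applies with this $t$.

**The label.** For each $j\ge1$, let $\mathcal G_j$ be the partition of $\mathbb R^d$ into cubes of side $e^{-jt}$, translated uniformly at random. Let $\mathcal G_0$ be the trivial partition. Define
$$j(S)=\max\{0,\lfloor|x_S|/t\rfloor-3\}.$$
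This takes at most $2R/t\le n^2$ values. Let $Q(S)$ be the cell of $\mathcal G_{j(S)}$ containing $\xi(x_S)$, and set
$$\Lambda(S)=\big(j(S),\,Q(S),\,\lfloor n|x_S|/R\rfloor\big).$$

Suppose that $S$ and $S'$ have the same label. If $j=0$, then $x_S^{(r)}=x_{S'}^{(r)}=o$. Otherwise these points have radii at most $(j-1)t$, their radii differ by at most $R/n$, and their directions differ by at most $\sqrt d\,e^{-jt}$. By (2.2), their distance is at most $R/n+\sqrt d\,e^{-t}\le2R/n$.

Put
$$A(S)=\{S':\xi(x_{S'})\in Q(S)\},\qquad h(S)=-\ln\nu(A(S))\in[0,2n].$$
For each $j$, different cells of $\mathcal G_j$ give disjoint sets $A$. Hence the sum of $\nu(A)$ over all values of $(j,Q)$ is at most $n^2$. The last entry of $\Lambda$ takes at most $n^2$ values. Gibbs' inequality therefore gives
$$\operatorname{Ent}(\Lambda)\le\mathbb E_Sh(S)+4\ln n.\tag{3.4}$$

**The tail of $h$.** Fix $u$ with $52\ln n\le u\le2n$. Put $b=\lceil13n\ln n/u\rceil$ and $m=\lceil n/b\rceil$. Then
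$$b\le26n\ln n/u\le n/2,\qquad m\le n,\qquad mb\le n+b .$$
Independently of the grids, choose a uniform set $U\subset[2n]$ of size $n+b$, and uniform disjoint subsets $I_1,\dots,I_m\subset U$ of size $b$. Each $S_a=U\setminus I_a$ has law $\nu$, and each pair of them has the law in Lemma 2.3.

Write $x_a=x_{S_a}$ and $j_a=j(S_a)$. Call $a$ *light* if $h(S_a)>u$; this implies $j_a\ge1$. We exclude two events.

1. *Some light $a$ and some $a'\ne a$ satisfy $S_{a'}\in A(S_a)$.* Fix the grids. Sum Lemma 2.3 over the pairs $(a,a')$, the values of $j$, and the cells with $\nu(A)<e^{-u}$. The probability is at most
$$n^2\cdot n^2\cdot(2n+1)^4e^{-ub/n}\le n^{12}n^{-13}=1/n .$$
2. *For some $a\ne a'$, the directions $\xi(x_a)$ and $\xi(x_{a'})$ are within $2e^{-(j_a+1)t}$ of each other but lie in different cells of $\mathcal G_{j_a}$.* Fix the sets. A random grid separates two points with probability at most their $\ell_1$ distance divided by its side. The probability is thus at most $2n^2\sqrt d\,e^{-t}\le1/n$.

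Suppose that neither event occurs, and let $a$ be light. Consider $H_a=H(\xi(x_a),(j_a+1)t)$. Since $|x_a|\ge(j_a+3)t$, we have $\rho(x_a,H_a)\ge2t\ge t+2$. If some $x_{a'}$ with $a'\ne a$ were outside $H_a$, then (2.1) would give
$$\|\xi(x_a)-\xi(x_{a'})\|^2\le2-2\tanh((j_a+1)t)\le4e^{-2(j_a+1)t},$$
and one of the two events would occur. So $H_a$ contains all the other points.

The points with light indices are therefore $(t+2)$-spread, and by Corollary 3.2 there are fewer than $K$ of them. Taking expectations over the sets and the grids gives $m\,\mathbb P(h>u)\le K+2$. Hence
$$\mathbb P(h>u)\le\frac{26(K+2)\ln n}u .$$
Integrating over $u$ yields $\mathbb Eh\lesssim K\ln^2n$. Fix grids for which $\mathbb E_Sh(S)$ is at most its mean, and apply (3.4). □

We can now prove the main result.

**Theorem 3.4.** *On the ball $\mathcal W\subset M^d_\kappa$, for every $\kappa,R>0$,*
$$\mathcal E^\circ\lesssim\frac1{\sqrt n}+\frac{d\ln^3n}n .$$

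*Proof.* Since $\mathcal E^\circ\le2$, we may assume that $n\ge\max\{d,10\}$. Take $o$ and $B_z$ from Lemma 2.1. Draw $2n$ independent samples, and write $f_i=f_{Z_i}$ and $B_i=B_{Z_i}$. For an independent $S\sim\nu$, the point $x_S$ is the central ERM of an i.i.d. sample and is independent of the other $n$ samples. By Lemma 2.1, it is enough to show that for every fixed $Z_1,\dots,Z_{2n}$,
$$\Gamma\big(B_i(x_S)\big)\lesssim dR\ln^3n.\tag{3.5}$$

Put $r_0=\max\{80\ln n,R/n\}$ and $r_k=2^kr_0$. Let $J\ge0$ be the least integer with $r_J>2R$. Then $J\lesssim\ln n$, and for $x\in\mathcal W$,
$$B_i(x)=\big[B_i(x)-B_i(x^{(r_0)})\big]+\sum_{k=0}^{J-1}\big[B_i(x^{(r_k)})-B_i(x^{(r_{k+1})})\big].\tag{3.6}$$
All brackets are nonnegative, because $B_i$ is nondecreasing along rays. We bound their contributions to $\Gamma$ separately.

The $k$-th term of the sum is at most $2r_k$ and is a 4-Lipschitz function of $x^{(r_k)}$. By Proposition 3.3 and Lemma 2.2, its contribution is
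$$\lesssim r_k\cdot\frac{dR}{r_k}\ln^2n+R\lesssim dR\ln^2n .$$

It remains to treat the first bracket. If $r_0=R/n$, this bracket is at most $2R/n$ and contributes at most $2R$. Otherwise $r_0=80\ln n$, and we put $s=\min\{r_0,2R\}$. The bracket is then at most $2s$ and is 4-Lipschitz in $x$.

Take the label of Proposition 3.3 for $r_0$, or the constant label if $r_0>2R$. On each of its level sets, the points $x_S$ lie in a ball of radius $3s$. Refine the label by dividing these balls into sets of diameter at most $3s/n$. By (2.3), this adds $O(d\ln n)$ to the entropy. Lemma 2.2 bounds the contribution by a constant times
$$s\Big(\frac{dR}s\ln^2n+d\ln n\Big)+s\lesssim dR\ln^2n .$$
Adding the $J+1$ contributions proves (3.5). □

## 4 Lower bounds and the role of $\sqrt\kappa\,d$

Write $\zeta=1+\sqrt\kappa R$. Our examples use a hyperbolic version of Feldman's construction [12]. In this section, polar coordinates are centered at $c$.

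**Lemma 4.1.** *There is a positive integer $k_0\gtrsim d\zeta$ with the following property. For each $k\le k_0$, there are points $x_T\in\partial\mathcal W$ and half-spaces $H_T$, indexed by $T\subset[k]$, such that $\rho(x_T,H_T)=R/2$, and $H_T$ contains $c$ and every $x_{T'}$ with $T'\ne T$.*

*Proof.* Define $\theta\in(0,\pi/2)$ by $\cos\theta=\tanh(R/2)/\tanh R$. Then
$$\sin\theta\le\min\{\sqrt3/2,\ 1/\cosh(R/2)\}.$$
A spherical cap of angular radius $\theta$ has normalized measure at most $\frac12\sin^{d-1}\theta$. A maximal $\theta$-separated set of directions therefore has $N\ge2(\sin\theta)^{1-d}$ elements, and $k_0=\lfloor\log_2N\rfloor\gtrsim d(1+R)$. Choose distinct directions $\xi_T$ from this set, and put $x_T=\exp_c(R\xi_T)$ and $H_T=H(\xi_T,R/2)$. □

We record two examples that will be used repeatedly.

**Unseen symbols.** Let $1\le k\le\min\{k_0,n\}$. Give each $z\in[k]$ probability $1/(2n)$, and give the remaining probability to $z=0$. Define
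$$K_z=\operatorname{conv}\{x_T:z\in T\}\quad(z\in[k]),\qquad K_0=\operatorname{conv}\{x_T:T\subset[k]\}.$$
The point $x_{[k]}$ lies in every $K_z$. Let $\widehat T$ be the set of nonzero symbols in the sample. Then $x_{\widehat T}$ lies in every $K_{Z_i}$, but is at distance at least $R/2$ from $K_z$ for $z\in[k]\setminus\widehat T$. Each nonzero symbol is unseen with probability at least $1/2$. So for a fresh sample $Z$,
$$\mathbb E\,\rho(x_{\widehat T},K_Z)\ge\frac{Rk}{8n}.\tag{4.1}$$

**A biased coin.** Take points $p_\pm$ of the domain at distance $2R$. Use the losses $\rho(\cdot,p_\pm)$ with probabilities $\frac12\pm\frac1{16\sqrt n}$. A fair coin gives a strict majority of minus signs with probability at least $1/4$. By Pinsker's inequality, this coin does so with probability at least $1/8$. In that case $p_-$ is the only ERM, and its excess risk is $R/(4\sqrt n)$. Hence, on both domains,
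$$\mathcal E^{\min}\gtrsim n^{-1/2}.\tag{4.2}$$

**Theorem 4.2.** *On $\mathcal W$ we have $\mathcal U\simeq\min\{1,\sqrt{d\zeta/n}\}$. On both $\mathcal W$ and $\mathcal W^+$,*
$$\min\Big\{1,\frac1{\sqrt n}+\frac{d\zeta}n\Big\}\lesssim\mathcal E^{\max}\lesssim\min\Big\{1,\frac1{\sqrt n}+\frac{d(\zeta+\ln n)}n\Big\}.$$

*Proof.* Both errors are bounded by a constant, because the losses are Lipschitz.

The process in the definition of $\mathcal U$ has subgaussian increments of scale $O(\rho/\sqrt n)$. Dudley's entropy integral [10] and (2.3) give
$$\mathcal U\lesssim\frac1{R\sqrt n}\int_0^{2R}\sqrt{d\ln(1+4Re^R/\epsilon)}\,d\epsilon\lesssim\sqrt{d\zeta/n}.$$

For the reverse bound, let $k=\min\{k_0,n\}$, let $z=(i,\sigma)$ be uniform on $[k]\times\{0,1\}$, and put
$$f_{i,\sigma}=\max\{\rho(\cdot,H_T):\mathbf 1_T(i)=\sigma\}.$$
This loss vanishes at $c$. At $x_T$ it equals $R/2$ if $\mathbf 1_T(i)=\sigma$, and $0$ otherwise. Let $Y_i$ be the difference between the sample counts of $(i,0)$ and $(i,1)$. Then
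$$\max_T(F-\widehat F)(x_T)=\frac R{4n}\sum_i|Y_i|.$$
Since $\mathbb EY_i^2=n/k$ and $\mathbb EY_i^4\le4(n/k)^2$, Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{n/k}$. Thus $\mathcal U\ge\frac18\sqrt{k/n}$.

The lower bound on $\mathcal E^{\max}$ follows from (4.2), and from (4.1) with the losses $\rho(x,K_z)$. On $\mathcal W^+$ these losses ignore the last coordinate.

For the upper bound, draw $2n$ samples. Let $y_S$ maximize $\sum_{i\notin S}B_{Z_i}-3\sum_{i\in S}B_{Z_i}$ on the domain. By Lemma 2.1 and Jensen's inequality, the expected largest excess risk is at most
$$\frac1n\mathbb E\,\Gamma\big(B_{Z_i}(y_S)\big)+\frac{9R}{\sqrt n}.$$
By (2.3), the domain can be divided into $\exp(O(d(R+\ln n)))$ sets of diameter at most $2R/n$. Label $S$ by the set containing $y_S$, and apply Lemma 2.2 with $M=6R$ and $\eta=4R/n$. □

By Theorem 3.4, the dependence of $\mathcal E^{\max}$ on curvature can be removed on $\mathcal W$ by choosing among the minimizers. On $\mathcal W^+$ this is impossible. In the next two constructions, auxiliary coordinates record the sample, a device familiar from Euclidean lower bounds [18, 3].

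**Theorem 4.3.** *On $\mathcal W^+$,*
$$\mathcal E^{\min}\gtrsim\min\Big\{1,\frac1{\sqrt n}+\frac{d\zeta}n\Big\}.$$
*Moreover, there is a problem on $\mathcal W^+$ whose ERM is unique for every sample and has expected excess risk $\gtrsim LR\min\{1,d\zeta/n\}$.*

*Proof.* By (4.2), it suffices to prove the second statement. Use the unseen symbols with $k=\min\{k_0,n\}$, and put $v_z=R(n+1)^{-z}$. By uniqueness of finite expansions in base $n+1$, the mean $\bar v=\frac1n\sum_iv_{Z_i}$ determines $\widehat T$.

Let $\mathcal V\subset[0,R]$ be the finite set of possible means. For $v\in\mathcal V$, let $T(v)$ be the corresponding set of symbols, and let $p_v=(x_{T(v)},v)$. Choose $\eta>0$ such that $3R\eta\le(v-v')^2$ for all distinct $v,v'\in\mathcal V$. For $p=(x,u)$, define
$$q(p)=\max_{v\in\mathcal V}\big[2vu-v^2+\eta\,\rho(p,p_v)\big],\qquad f_z(p)=\tfrac12\rho(x,K_z)+\gamma\big(q(p)-2v_zu\big).$$
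The coordinate $u$ is affine along geodesics, so $f_z$ is convex. It is 1-Lipschitz for small $\gamma>0$.

The choice of $\eta$ gives $q(p_v)=v^2$, and hence $\widehat F(p_{\bar v})=-\gamma\bar v^2$. Taking $v=\bar v$ in the maximum gives, for every $p$,
$$\widehat F(p)\ge-\gamma\bar v^2+\gamma\eta\,\rho(p,p_{\bar v}).$$
Thus $p_{\bar v}=(x_{\widehat T},\bar v)$ is the unique ERM. Comparing it with $(x_{[k]},0)$ and using (4.1), we see that its expected excess risk is at least $Rk/(32n)$ for small $\gamma$. □

Finally, we show that the dimension term in Theorem 3.4 is needed at every curvature.

**Theorem 4.4.** *On $\mathcal W$, for every $\kappa,R>0$,*
$$\mathcal E^\circ\ge\mathcal E^{\min}\gtrsim\min\Big\{1,\frac1{\sqrt n}+\frac dn\Big\}.$$

*Proof.* By (4.2), it suffices to prove the bound $\min\{1,d/n\}$ for $d\ge4$. Let $d'=\lfloor d/2\rfloor$. Apply Lemma 4.1 in a coordinate subspace $\mathbb H^{d'}$ through $c$, with $k\simeq\min\{d,n\}$ and $k\le\min\{n,d-d'-1\}$. At least $k+1$ spatial coordinates of $\mathbb R^{d+1}$ remain unused; call them $\ell_0,\dots,\ell_k$. Perturb the points within $\partial\mathcal W$ so that
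$$\ell_0(x_T)=\eta(\cosh2R)^{|T|},\qquad\ell_z(x_T)=\eta\,\mathbf 1\{z\notin T\}\quad(z\in[k]).$$
For small $\eta>0$ they are $(R/3)$-spread. Define the unseen symbols example from these points. Then (4.1) holds with $12$ in place of $8$.

The coordinate $\ell_z$ vanishes on $K_z$ and is positive at the remaining points $x_T$. Hence
$$\bigcap_iK_{Z_i}=\operatorname{conv}\{x_T:T\supset\widehat T\}.$$
A point $x$ of this set has the form $\sum_{T\supset\widehat T}c_Tx_T$ with $c_T\ge0$, so
$$\ell_0(x)\ge\ell_0(x_{\widehat T})\Big(c_{\widehat T}+\cosh(2R)\sum_{T\ne\widehat T}c_T\Big)\ge\ell_0(x_{\widehat T})\cosh\rho(x,x_{\widehat T}).$$
Let $q=\operatorname{arsinh}|\ell_0|$, the distance to the hyperplane $\{\ell_0=0\}$. This function is convex, and we have shown that $x_{\widehat T}$ is its unique minimizer on $\bigcap_iK_{Z_i}$.

Take $f_z=\frac12\rho(\cdot,K_z)+\gamma q$ with $0<\gamma\le1/2$. Every ERM $x$ satisfies $\widehat F(x)\le\gamma q(x_{\widehat T})$. As $\gamma\to0$, any limit of ERMs therefore lies in $\bigcap_iK_{Z_i}$ and has $q\le q(x_{\widehat T})$, so it equals $x_{\widehat T}$. There are finitely many possible samples, and we conclude that $\mathcal E^{\min}\ge k/(24n)$. □

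Solving the bounds of Theorems 3.4, 4.2 and 4.3 for $n$ gives the following.

**Corollary 4.5.** *Let $\epsilon>0$ be smaller than a universal constant. On $\mathcal W$, at any curvature, the central ERM has expected excess risk at most $\epsilon LR$ for every problem once*
$$n\gtrsim\frac1{\epsilon^2}+\frac d\epsilon\ln^3\frac d\epsilon .$$
*The same guarantee for the worst ERM on $\mathcal W$, or for any choice of ERM on $\mathcal W^+$, requires*
$$n\gtrsim\frac1{\epsilon^2}+\frac{d(1+\sqrt\kappa R)}\epsilon .$$

## 5 Conclusions and future work

For convex Lipschitz losses on a hyperbolic ball, the quantity $d(1+\sqrt\kappa R)$ measures how many samples are needed to rule out every overfitting minimizer. In that sense the tradeoff of [1] cannot be improved. Curvature and dimension nevertheless act differently. High dimension can force all minimizers to overfit, while high curvature alone cannot. With one additional flat coordinate, high curvature can do so as well.

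The curvature-free bound concerns one specific exact minimizer. By Theorem 4.2, a guarantee on the empirical objective value alone cannot replace this requirement. We have not determined whether the factor $\ln^3n$ can be removed, or whether the bound holds with exponentially small failure probability.

Our proof also uses the linear structure of the hyperboloid model. Theorem 4.3 rules out an extension to all simply connected manifolds of nonpositive curvature. The case of curvature pinched between $-C\kappa$ and $-\kappa$ remains open.
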